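# How Sparsity Sets the Last-Iterate Rate of Three Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse VR-TOS (Pedregosa, Fatras and Casotto, 2019) minimizes a finite sum plus two proximal terms, updating only the coordinates used by one sample at a time. It returns its last iterate, but its guarantee for general convex problems covers only the best one. We study how the rate of the last iterate depends on $d$, the inverse frequency of the rarest block of coordinates.

For every integer $d\ge2$ we give an explicit $b_d\in(0,1)$ and construct problems, of dimension growing with the horizon $T$, whose mean squared residual is at least $T^{-(1+b_d)/2-o(1)}$. We prove a matching upper bound for affine losses and quadratic proximal terms, possibly restricted to affine subspaces. The exponent is about $0.90$ for $d=2$ and $0.64$ for $d=100$, against $1$ for full updates. For affine losses and arbitrary convex proximal terms, the exponent is $\frac12+\Theta(1/\log d)$. When the smooth part is strongly convex and one proximal term is smooth, we determine the worst-case linear rate up to an absolute constant.

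## 1 Introduction

The three operator splitting of Davis and Yin (2017) minimizes the sum of a smooth function and two proximal terms. Its fixed point residual never increases, so the squared residual of its last iterate is $O(1/T)$.

Pedregosa, Fatras and Casotto (2019) combined this method with variance reduction and gave a variant for sparse data, in which a block of coordinates moves only when the sampled example involves it. They bound the *smallest* mean squared residual among the first $T$ iterates by $O(1/T)$, and sparsity enters only through the constant. They also prove a linear rate that degrades with the cube of $d$. This leaves open what sparse updates really cost.

Our **main contribution** is to show that, for the last iterate, $d$ determines the *exponent* of the rate, and to compute this exponent for every integer $d\ge 2$ on quadratic problems with affine losses. The paper has three parts.

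- *Methods.* §2 recalls the algorithm and defines the exponent, and §3 reviews earlier work.
- *Analysis.* §4 states the exact exponent, its counterpart for convex proximal terms, and the sharp linear rate.
- *Proofs.* These are in the appendices.

### 1.1 Definitions and notation

We write $\|x\|_H^2=\langle x,Hx\rangle$ and $\operatorname{prox}^H_{\gamma g}(y)=\arg\min_x\{g(x)+\frac1{2\gamma}\|x-y\|_H^2\}$. The indicator of a set is $\imath\{\cdot\}$, and $a_+=\max\{a,0\}$. For a random vector, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Positive constants $c,C$ may depend on $d$ and other fixed parameters, but never on $T$ or the dimension.

## 2 Methods

The problem is

$$\min_{x\in\mathbb R^p} f(x)+g(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n\psi_i+\omega .$$

Here $\psi_i$ and $\omega$ are convex and respectively $L_\psi$- and $L_\omega$-smooth, while $g,h$ are proper, closed and convex. Both $g$ and $\omega$ are separable over a partition of the coordinates into blocks.

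### 2.1 Sparse VR-TOS

Let $P_i$ project onto the blocks that meet the support of $\nabla\psi_i$. Set $D=(\frac1n\sum_iP_i)^{-1}$ and assume $D\preceq dI$. Each iteration draws $i$ uniformly and computes

$$\begin{aligned}
z_t&=\operatorname{prox}^{D^{-1}}_{\gamma h}(y_t),\\
v_t&=\nabla\psi_i(z_t)-\alpha_{i,t}+P_iD(\bar\alpha_t+\nabla\omega(z_t)),\\
x_t&=\operatorname{prox}^{D^{-1}}_{\gamma g}(2z_t-y_t-\gamma v_t),\\
y_{t+1}&=y_t+P_i(x_t-z_t).
\end{aligned}$$

The memory terms satisfy $P_j\alpha_{j,t}=\alpha_{j,t}$, and $\bar\alpha_t$ is their average. Given the past, each is replaced by $\nabla\psi_j(z_t)$ with probability $q/n$. This covers the SAGA and SVRG updates (Hofmann et al., 2015).

The *residual* at $y$ is

$$R(y)=z-\operatorname{prox}^{D^{-1}}_{\gamma g}\big(2z-y-\gamma D\nabla f(z)\big),\qquad z=\operatorname{prox}^{D^{-1}}_{\gamma h}(y).$$

We assume that $R(y^\star)=0$ for some $y^\star$. Then $x^\star=\operatorname{prox}^{D^{-1}}_{\gamma h}(y^\star)$ solves the problem.

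### 2.2 The exponent

For $b\in(0,1)$ define

$$F_1(x)=(d-1)\,x\int_0^1e^{-(2d-1)x(1-s)}s^{-b}\,ds,\qquad F_2(x)=(x/b)^b\,e^{b-x}.$$

We let $b_d$ be the value of $b$ for which

$$F_1(x_0)=F_2(x_0)=\tfrac12\quad\text{for some }x_0\in(0,b).\tag{1}$$

Lemma 2 shows that a solution exists and that $b_d\sim1/\log_2d$. It is unique, because the proof of Theorem 1 applies to every solution. Solving (1) numerically gives these values.

| $d$ | 2 | 10 | 100 | $10^4$ |
|---|---|---|---|---|
| $(1+b_d)/2$ | 0.90 | 0.75 | 0.64 | 0.56 |

The intuition behind (1) is as follows. An error component that rotates by a small angle $\theta$ per step loses squared norm at rate $\theta^2$ on coordinates that are always updated. On the rarest coordinates its mean loses it at rate $(2d-1)\theta^2$, and a part $(d-1)\theta^2$ reappears as sampling noise. A bad instance stores the error on frequent coordinates and releases it on rare ones shortly before time $T$. It then repeats this with the resulting noise, on a shorter time scale. Equation (1) describes the best rotation speed and release time.

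## 3 Related work

For deterministic splitting methods, the $O(1/T)$ squared residual and its sharpness on pairs of subspaces are treated by Davis and Yin (2016, 2017). Our instances also consist of two subspaces, but their slowness comes from sampling.

Random block updates of nonexpansive maps were studied by Iutzeler et al. (2013), Combettes and Pesquet (2015) and Peng et al. (2016). Their Fejér-type arguments give summable squared residuals, hence a rate for the best iterate. Tran-Dinh and Luo (2023) obtain last-iterate rates for a different, accelerated iteration. Cortild, Cartis and Peypouquet (2026) and Tamizholi, Chandak and Singh (2026) bound the last iterate of fixed point iterations with noisy operator evaluations.

The closest results concern random *symmetric* contractions, such as randomized Kaczmarz. Dereziński and Dong (2026a) proved a last-iterate rate $O(T^{-3/4})$ by comparing a second moment recursion with a differential equation, an idea that we also use. The rate there is now known to be $O(1/T)$ (Dereziński and Dong, 2026b). Our operators rotate, and the fractional exponent is attained. We know of no published determination of this exponent for a given sampling frequency.

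We borrow four further ideas:

- Nested time windows come from Shamir and Zhang (2013).
- Timing a lower bound to one horizon follows Harvey et al. (2019).
- Coupling runs of nonexpansive random maps is standard (see Hermer, Luke and Sturm, 2023).
- Fractional powers of a cyclic shift serve as a clock, as in Peres (1980).

For linear rates, Pedregosa, Leblond and Lacoste-Julien (2017) treat sparse updates with $h=0$. Condat and Richtárik (2023) give bounds without sparse sampling in which the smoothness of $h$ enters additively.

## 4 Analysis

To isolate the effect of sparse updates, we use two classes of instances. In both, $n$, $p$ and $\gamma$ are arbitrary and $D\preceq dI$.

**Class $\mathcal C_d$.** Each $\psi_i$ is affine, $\omega=0$ and $\alpha_{i,0}=\nabla\psi_i$. The method is then Douglas–Rachford splitting with random block updates.

**Class $\mathcal Q_d\subset\mathcal C_d$.** In addition, each of $g,h$ is a convex quadratic plus the indicator of an affine subspace.

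For a class $\mathcal X$, define

$$\mathcal E(\mathcal X,T)=\sup\frac{\mathbb E\|R(y_T)\|^2}{\|y_0-y^\star\|^2},$$

where the supremum is over its instances and over $y_0\ne y^\star$.

**Theorem 1 (Exact exponent).** *For every integer $d\ge2$,*

$$\mathcal E(\mathcal Q_d,T)=T^{-(1+b_d)/2+o(1)}\qquad(T\to\infty).$$

*The lower bound is attained with $n=d$ and with $g,h$ indicators of linear subspaces. On these instances the iterates $y_t$ do not depend on the step size or the memory scheme. They are also unchanged if we use least squares or logistic losses on the same features, with $\alpha_0=0$.*

The lower bound therefore applies to any analysis of Sparse VR-TOS on general convex problems. The next result shows that, with affine losses, nonquadratic proximal terms cannot be much worse.

**Theorem 2 (Convex proximal terms).** *For each $\varepsilon\in(0,\frac14)$ there is $C_\varepsilon\ge1$ such that, for every $d\ge2$,*

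$$\mathcal E(\mathcal C_d,T)=O\big(T^{-1/(2-\beta)}\big),\qquad \beta=\frac{\log2-2\varepsilon}{\log(C_\varepsilon d)}.$$

**Corollary 1.** *Let $e_d=\sup\{e:\mathcal E(\mathcal C_d,T)=O(T^{-e})\}$. Then $\frac12<e_d<1$ for every integer $d\ge2$, and as $d\to\infty$,*

$$\frac{1-o(1)}{4\log_2d}\le e_d-\frac12\le\frac{1+o(1)}{2\log_2d}.$$

This follows from the two theorems, Lemma 2 and $1/(2-\beta)\ge\frac12+\frac\beta4$.

The last theorem allows general smooth convex losses. Put $L_f=L_\psi+dL_\omega$ and

$$V_t=\|y_t-y^\star\|^2+\frac{3\gamma^2}{q}\sum_i\|\alpha_{i,t}-\nabla\psi_i(x^\star)\|^2.$$

**Theorem 3 (Linear convergence).** *Let $f$ be $\mu$-strongly convex, let $h$ be $L_h$-smooth, and let $\gamma\le1/(3L_f)$. Then*

$$\mathbb E\|z_t-x^\star\|^2\le d\,V_0\Big(1-\frac1{\mathcal K}\Big)^t,\qquad \mathcal K=\max\Big\{\frac{3n}q,\ \frac6{\gamma\mu},\ d^2\gamma L_h\Big\}.$$

*Conversely, suppose that $d\ge2$ divides $n$ and that $L_f\ge d\mu$. Then there is an instance in $\mathbb R^2$ with these parameters such that $\mathbb E\|z_t-x^\star\|^2\ge c\,(1-12/\mathcal K)^t$ for all $t\ge1$.*

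### 4.1 Discussion

**Best and last iterate.** Theorem 2 of Pedregosa et al. (2019) comes from an $O(1/T)$ bound on $\min_{t\le T}\mathbb E\|R(y_t)\|^2$. That minimum cannot be removed, even with two samples. On our instances the residual is proportional to the constraint violation of the returned point $z_T$. Dense VR-TOS reduces there to Douglas–Rachford splitting, whose squared residual is $O(1/T)$.

**The linear rate.** Let $\kappa=L_f/\mu$ and $\delta=1+L_h/(3L_f)$. At $\gamma=1/(3L_f)$, Theorem 3 replaces their time constant $\max\{4n/q,\,3d^3\delta^2\kappa\}$ by $\max\{3n/q,\,18\kappa,\,d^2(\delta-1)\}$. The best step size $\gamma\le 1/(3L_f)$ gives the order $n/q+\kappa+d\sqrt{L_h/\mu}$.

**Limitations.** Theorems 1 and 2 concern the mean square, with $d$ fixed and $T\to\infty$, and their upper bounds assume affine losses. The hard instances grow with $T$. This is unavoidable for linear iterations, which converge geometrically in each fixed dimension. We make no claim about averaged iterates.

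## 5 Future work

Corollary 1 leaves a factor of two in $e_d-\frac12$, and we do not know whether $e_d<(1+b_d)/2$. It is also open whether curvature in the losses can lower the exponent further.

# Supplementary material

**Outline.** Appendix A collects basic inequalities and Appendix B studies equation (1). Appendices C and D prove the two halves of Theorem 1. Appendices E and F prove Theorems 2 and 3.

## Appendix A. Basic properties

Take an instance of $\mathcal C_d$. Translate and rescale so that $y^\star=0$ and $\|y_0\|=1$. Put $A=D^{-1}R$ and $M=I-A$. These maps vanish at $0$, and they are linear for instances of $\mathcal Q_d$.

Since $v_t=P_iD\nabla f$ and $g$ is block separable, one step is

$$y^+=y-P_iDAy=My-(P_iD-I)Ay.\tag{2}$$

The last term has mean zero and second moment $\nu(y):=\|Ay\|_{D-I}^2\le(d-1)\|Ay\|^2$.

The map $I-R$ is the Douglas–Rachford operator of $g+f$ and $h$ in the metric $D^{-1}$. Hence $R$ is firmly nonexpansive in that metric, that is, $\langle Ay-Ay',y-y'\rangle\ge\|Ay-Ay'\|_D^2$. Expanding squares, with the same index $i$ for both points, gives

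$$\|My-My'\|^2\le\|y-y'\|^2-\|Ay-Ay'\|_{2D-I}^2,\tag{3}$$

$$\mathbb E\|y^+-y'^+\|^2\le\|y-y'\|^2-\|Ay-Ay'\|_D^2.\tag{4}$$

Let $r_t=\mathbb E\|Ay_t\|_D^2=\mathbb E\|y_{t+1}-y_t\|^2$. Then $r_t\le\mathbb E\|R(y_t)\|^2\le d\,r_t$, so it suffices to study $r_T$. By (4), $\mathbb E\|y_t\|^2\le1$ and $\sum_tr_t\le1$.

**Lemma 1 (Coupling).** *There are random vectors $Y,Y'$, distributed as $y_t$ and $y_{t+1}$ respectively, with $\mathbb E\|Y-Y'\|^2\le1/(t+1)$.*

*Proof.* Some $k\le t$ has $r_k\le1/(t+1)$. Apply $t-k$ steps with the same fresh indices to $y_k$ and $y_{k+1}$, and use (4). ∎

For an integer $W\ge2$, define the window $\chi_j=\sqrt{2/W}\sin(\pi j/W)$ for $0\le j\le W$, and $\chi_j=0$ otherwise. It satisfies

$$\sum_j\chi_j^2=1,\qquad\sum_j(\chi_j-\chi_{j-1})^2\le25/W^2.\tag{5}$$

## Appendix B. The exponent

**Lemma 2.** *Equation (1) has a solution $(b,x_0)$. For any solution, let $F$ equal $F_1$ on $[0,x_0]$, $F_2$ on $[x_0,b]$, and $1$ on $[b,\infty)$. Then $F$ is $C^1$ and piecewise smooth, with $F(0)=0<F'(0)$ and $0<F\le1$ on $(0,\infty)$. It satisfies*

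$$xF'-bF=x\zeta+(x-b)_+,\qquad\text{where }\zeta:=-F+(d-1)(1-2F)_+ .\tag{6}$$

*Moreover, $1/b=\log_2d+O(\log\log d)$ as $d\to\infty$.*

*Proof.* The function $F_2$ increases from $0$ to $1$ on $[0,b]$. So $F_2(x_0)=\frac12$ defines a continuous function $x_0(b)$, and

$$b\,2^{-1/b}/e\le x_0\le b\,2^{-1/b}.\tag{7}$$

Thus $F_1(x_0)$ tends to $0$ as $b\to0$ and to $\infty$ as $b\to1$. This gives a solution.

Differentiating $F_1(x)=(d-1)x^b\int_0^xe^{-(2d-1)(x-u)}u^{-b}du$ and $F_2$ gives

$$xF_1'=(b-x)F_1+(d-1)x(1-2F_1),\qquad xF_2'=(b-x)F_2 .$$

At any point of $(0,b)$ where $F_1=\frac12$, we have $F_1'>0$. Hence $x_0$ is the only such point, and $F_1\le\frac12$ on $[0,x_0]$. The stated properties of $F$ follow, including (6).

For the asymptotics, $\frac12=F_1(x_0)\le dx_0/(1-b)$. With (7) this gives $2^{1/b}\le2d$ when $b\le\frac12$, and the same inequality is trivial when $b>\frac12$.

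Next take $z=(2d-1)x=\log d$. Since $(1-u)^{-b}\ge1+bu$,

$$F_1(x)\ge\frac{d-1}{2d-1}\Big[1-\frac1d+\frac bz\Big(1-\frac{1+z}d\Big)\Big].$$

This exceeds $\frac12$ for large $d$, because $b\ge1/\log_2(2d)$. Therefore $x_0<(\log d)/d$, and (7) gives $2^{1/b}\ge bd/(e\log d)$. ∎

From now on, $(b,x_0)$ is any solution of (1).

## Appendix C. Lower bound of Theorem 1

We first show that it is enough to construct a matrix $A$. We then build $A$ from components arranged in a tree, in which sampling noise passes the error from each component to its children.

### C.1 From a matrix to an optimization problem

**Lemma 3.** *Partition the coordinates into nonempty blocks $B_0,\dots,B_d$. For $1\le i\le d$, let $P_i$ project onto $B_0\cup B_i$, and let $D=(\frac1d\sum_iP_i)^{-1}$. Suppose that a real matrix $A$ satisfies $\langle Ay,y\rangle=\|Ay\|_D^2$ for all $y$. Then some instance of $\mathcal Q_d$ has fixed point $0$, iterates $(y_t,0)$ with $y_t$ given by (2), and residuals $(DAy_t,0)$. It has the additional properties listed in Theorem 1.*

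*Proof.* The matrix $U=I-2DA$ is an isometry for $\|\cdot\|_{D^{-1}}$. Duplicate each coordinate within its block, and set

$$g(x,x')=\imath\{x'=x\},\qquad h(x,x')=\imath\{x'=Ux\},\qquad\psi_i(x,x')=l_i(\langle a_i,x-x'\rangle).$$

Here $a_i$ is the $0$–$1$ vector of $B_0\cup B_i$, and $\omega=0$. Taking $l_i(s)=s$ gives an instance of $\mathcal Q_d$.

For this choice, and for least squares or logistic $l_i$ with $\alpha_0=0$, both $v_t$ and $D\nabla f$ have the form $(u,-u)$. The projection defined by $g$ annihilates such vectors. At the point $(y,0)$, the two proximal steps therefore return $\frac12(y,Uy)$ and $\frac12(Uy,Uy)$. Their difference is $(DAy,0)$. ∎

We will construct a complex matrix with $\operatorname{Re}\langle Ay,y\rangle=\|Ay\|_D^2$. Each complex coordinate is then read as two real coordinates in the same block.

### C.2 The tree

Fix $\beta\in(b,1)$. Put $u_0=x_0/b<1$ and

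$$\rho(u)=(d-1)\,b\,\exp\big(-b(1-u_0)-(2d-1)b(u_0-u)\big).$$

Substituting $u=u_0s$ gives $\int_0^{u_0}\rho(u)u^{-b}du=F_1(x_0)/F_2(x_0)=1$. We can therefore fix $\varepsilon\in(0,u_0)$ such that

$$\int_\varepsilon^{u_0}\rho(u)u^{-\beta}du>1.\tag{8}$$

For large $T$, set

$$\Delta=\log T,\qquad w=\lceil\Delta\sqrt T\rceil,\qquad\Lambda=\Delta^3w .$$

Every node of the tree has an integer *size* $m$, and the root has size $\lfloor T/w\rfloor$.

**Internal nodes.** A node with $m>\Delta^3$ carries the space $\mathbb C^m$, with basis $e_0,\dots,e_{m-1}$. We call $e_0$ its *entry*. We call $e_j$ an *exit* if $(1-u_0)m\le j\le(1-\varepsilon)m$. Each exit $e_j$ has $d-1$ children of size $m-j$. The diagonal matrix $D$ equals $d$ on all exits and on all entries except that of the root. It equals $1$ elsewhere.

Let $H$ be the Hermitian matrix with spectrum in $(-\pi,\pi]$ such that $e^{-\mathrm iH}$ is the cyclic shift $e_j\mapsto e_{j+1}$. On the node, define

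$$K=mw,\qquad\theta=\sqrt{b/K},\qquad J=\mathrm i(\theta I+H/w),\qquad A=(D+J^{-1})^{-1}.$$

Since $K\le T$, we have $\theta w\ge\sqrt b\,\Delta$, so $J$ is invertible for large $T$. As $J^{-1}$ is skew-Hermitian, $A$ is well defined and $\operatorname{Re}\langle Ay,y\rangle=\|Ay\|_D^2$. In particular $\|M\|\le1$.

**Leaves.** A node with $m\le\Delta^3$ carries only an entry vector, with $D=d$ and $A=1/(d+\mathrm i\sqrt\Lambda)$. The same identity holds. Since $|M|^2=1-(2d-1)/(d^2+\Lambda)$,

$$|AM^k|^2\ge c/\Lambda\qquad(0\le k\le2\Lambda).\tag{9}$$

Leaves have size at least $\varepsilon\Delta^3$, and the tree has depth $O(\Delta)$. The full matrix $A$ is the direct sum over all nodes, and $y_0$ is the entry of the root.

**Blocks.** An exit and the entries of its children span a space of dimension $d$. Apply the unitary discrete Fourier transform to these $d$ vectors, and put the $i$-th resulting basis vector in $B_i$. Put all remaining basis vectors in $B_0$. This produces the matrix $D$ specified above.

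All entries of the Fourier matrix have modulus $d^{-1/2}$. So if $a$ lies in the space of a node, $e$ is one of its exits, and $e'$ is the entry of a child of $e$, then for every $i$,

$$|\langle e',(P_iD-I)a\rangle|=|\langle e,a\rangle|.\tag{10}$$

### C.3 Transfer through one node

Call a pair $(j,k)$ *punctual* if $e_j$ is an exit and $|k-jw|\le\Delta w$.

**Lemma 4.** *For all large $T$, every internal node satisfies*

$$\sum_{(j,k)\text{ punctual}}(d-1)\,|\langle e_j,AM^ke_0\rangle|^2\Big(\frac m{m-j}\Big)^\beta\ge1 .$$

*Proof.* All estimates below are uniform over internal nodes as $T\to\infty$. We have $A=(I+JD)^{-1}J=J-JDJ+O(\theta^3)$ and $\theta^2\le1/w$. In operator norm, therefore,

$$A=\mathrm i\theta I+o(\theta),\qquad M=e^{-J}\big(I-\theta^2(D-\tfrac12I)\big)+O(\theta/w).\tag{11}$$

Let $\phi_k=e^{-kJ}e_0$, a unit vector. The eigenvalues of $H$ are $m$ consecutive multiples of $2\pi/m$, and its eigenvectors form the Fourier basis. Summing a geometric series gives

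$$|\langle e_j,\phi_k\rangle|\le\frac1{2\operatorname{dist}(j-k/w,\ m\mathbb Z)}.$$

So the coordinates at cyclic distance more than $\Delta$ from $k/w$ carry squared norm $O(1/\Delta)$.

For $0\le k\le K$, let $\sigma_k=d$ if $1-u_0\le k/K\le1-\varepsilon$, and $\sigma_k=1$ otherwise. Call $k$ *exceptional* if $k/w$ is within $\Delta$ of $0$, $(1-u_0)m$, $(1-\varepsilon)m$ or $m$. There are $O(\Delta w)=o(K)$ exceptional values. For all other $k$, we have $\|(D-\sigma_kI)\phi_k\|=O(\Delta^{-1/2})$.

Put $c_k=\prod_{l<k}(1-\theta^2(\sigma_l-\frac12))$. By (11),

$$\|Mc_k\phi_k-c_{k+1}\phi_{k+1}\|\le\theta^2\|(D-\sigma_kI)\phi_k\|+O(\theta/w).$$

These errors sum to $o(1)$, because $K\theta^2=b$ and $K\theta/w\le1/\Delta$. Since $\|M\|\le1$, we get $M^ke_0=c_k\phi_k+o(1)$ for all $k\le K$.

Now let $k$ be nonexceptional with $\sigma_k=d$, and write $u=1-k/K$. Every $e_j$ with $|j-k/w|\le\Delta$ is an exit, and $(m-j)/m=u+o(1)$. Moreover,

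$$(d-1)\sum_{|j-k/w|\le\Delta}|\langle e_j,AM^ke_0\rangle|^2=(d-1)\theta^2\big(c_k^2+o(1)\big)=\frac{\rho(u)+o(1)}K .$$

Thus the sum in the lemma is at least a Riemann sum for the integral in (8), minus $o(1)$. ∎

### C.4 Summing over the tree

Let $\Xi_i=(P_iD-I)A$. Expand

$$y_T=(M-\Xi_{i_{T-1}})\cdots(M-\Xi_{i_0})y_0$$

according to the set of times at which a factor $\Xi$ is chosen. The indices are independent and $\mathbb E\,\Xi_i=0$. Distinct terms are therefore orthogonal in $L^2$, and they remain so after any fixed linear functional is applied.

Fix a leaf at depth $l$, reached through exits $j_1,\dots,j_l$. Consider its coordinate in $Ay_T$, and keep only the terms with exactly $l$ factors $\Xi$. The matrices $M$ and $A$ preserve the space of each node. A factor $\Xi$ raises the depth by at most one, and does so only from an exit to its children. Hence only the direct path contributes to these terms. By (10), the second moment of the leaf coordinate is at least

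$$\sum_{k_1+\dots+k_{l+1}=T-l}\ \prod_{s=1}^l|\langle e_{j_s},AM^{k_s}e_0\rangle|^2\cdot|AM^{k_{l+1}}|^2,$$

where all $k_s\ge0$ and each factor is computed in the corresponding node.

Keep only the terms in which every $(j_s,k_s)$ is punctual. If the leaf has size $m'$, any such choice gives $k_{l+1}=m'w+O(\Delta^2w)$. Since $\varepsilon\Lambda\le m'w\le\Lambda$, this lies in $[0,2\Lambda]$ for large $T$. So every punctual choice is admissible, and (9) applies to it.

Summing over the leaves gives $r_T\ge(c/\Lambda)\,Z(\lfloor T/w\rfloor)$. Here $Z=1$ at leaves, and at internal nodes

$$Z(m)=\sum_{(j,k)\text{ punctual}}(d-1)\,|\langle e_j,AM^ke_0\rangle|^2\,Z(m-j).$$

The bound $Z(m)\ge(\varepsilon\Delta^3/m)^\beta$ holds at the leaves, and Lemma 4 carries it up to the root. Therefore

$$r_T\ge c\,\Lambda^{\beta-1}T^{-\beta}\ge c\,T^{-(1+\beta)/2}(\log T)^{-4}.$$

Since $\beta\in(b,1)$ was arbitrary, Lemma 3 completes the lower bound. ∎

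## Appendix D. Upper bound of Theorem 1

Here $A$ is linear. Fix $\beta\in(0,b)$. We first bound the residual on a window of length $\sqrt T$, using a Lyapunov function that weights each frequency by $F$. We then pass to a single iterate.

**Lemma 5.** *For large $T$, $\ \sum_{T-\sqrt T\le t\le T}r_t\le CT^{-\beta/2}$.*

*Proof.* **Weights.** By (6),

$$\widetilde F(x):=F'(x)-\beta\frac{F(x)}x=\zeta(x)+\frac{(b-\beta)F(x)+(x-b)_+}x .$$

The last fraction extends to a positive continuous function on $[0,\infty)$ and tends to $1$. So $\widetilde F\ge\zeta+3\eta$ for some $\eta\in(0,1]$.

Let $v_\tau(\lambda)=\tau^{-\beta}F(\lambda\tau)$, so that $\partial_\tau v_\tau(\lambda)=\lambda\tau^{-\beta}\widetilde F(\lambda\tau)$. The function $\widetilde F$ is continuous and piecewise smooth, and both $\widetilde F$ and $x\widetilde F'$ are bounded. Hence there is $\tau_0$ such that

$$v_{\tau+1}(\lambda)-v_\tau(\lambda)\ge\lambda\tau^{-\beta}\big(\zeta(\lambda\tau)+2\eta\big)\qquad(\tau\ge\tau_0,\ \lambda\ge0).\tag{12}$$

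**Frequencies.** Take $W=\lceil\sqrt T\rceil$ and define

$$\hat y_\theta=\sum_j\chi_je^{-\mathrm ij\theta}M^jy,\qquad\lambda_\theta=|1-e^{\mathrm i\theta}|^2.$$

Write $\int$ for the average over $\theta\in[-\pi,\pi]$. For every nonnegative quadratic form $Q$, extended to complex vectors as a Hermitian form, Parseval's identity gives $\int Q(\hat y_\theta)=\sum_j\chi_j^2Q(M^jy)$.

Let $\epsilon_\theta=\|(M-e^{\mathrm i\theta})\hat y_\theta\|$. Shifting the summation index, and using (5) and $\|M\|\le1$, we obtain

$$\int\epsilon_\theta^2\le25\|y\|^2/W^2,\qquad\Big|\,\|A\hat y_\theta\|-\sqrt{\lambda_\theta}\,\|\hat y_\theta\|\,\Big|\le\epsilon_\theta.\tag{13}$$

**Lyapunov function.** Define the quadratic forms

$$\tilde\nu(y)=\nu(y)+\eta\|Ay\|^2,\qquad S(y)=\sum_j\chi_j^2\sum_{l=0}^{j-1}\tilde\nu(M^ly),$$

$$\Psi_\tau(y)=\int v_\tau(\lambda_\theta)\|\hat y_\theta\|^2+\tau^{-\beta}S(y).$$

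Inequality (3) reads $\|My\|^2\le\|y\|^2-\|Ay\|^2-2\nu(y)$. It implies $\int\|\hat y_\theta\|^2+S(y)\le\|y\|^2$, and so $0\le\Psi_\tau(y)\le\tau^{-\beta}\|y\|^2$. We also have

$$S(My)=S(y)-\tilde\nu(y)+\int\tilde\nu(\hat y_\theta),\qquad S(y)\le dW\|Ay\|^2,$$

where the second bound uses $\|AM^ly\|=\|M^lAy\|\le\|Ay\|$.

The noise in (2) has mean zero, so $\mathbb E\Psi_\tau(y^+)\le\Psi_\tau(My)+\tau^{-\beta}\nu(y)$. With $F$ and $\zeta$ evaluated at $\lambda_\theta\tau$, it follows that

$$\begin{aligned}
\tau^\beta\big[\mathbb E\Psi_\tau(y^+)-\Psi_\tau(y)\big]&\le\int\Big[(\eta-F)\|A\hat y_\theta\|^2+(1-2F)\,\nu(\hat y_\theta)\Big]-\eta\|Ay\|^2\\
&\le\int(\zeta+\eta)\|A\hat y_\theta\|^2-\eta\|Ay\|^2 .
\end{aligned}$$

On the other hand, (12) gives

$$\tau^\beta\big[\Psi_\tau(y)-\Psi_{\tau+1}(y)\big]\le-\int(\zeta+2\eta)\lambda_\theta\|\hat y_\theta\|^2+S(y)/\tau .$$

Since $|\zeta|\le d$, (13) and Young's inequality yield

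$$(\zeta+\eta)\|A\hat y_\theta\|^2\le(\zeta+2\eta)\lambda_\theta\|\hat y_\theta\|^2+C\epsilon_\theta^2 .$$

Let $\tau_1=2dW/\eta$, which exceeds $\tau_0$ for large $T$. For $\tau\ge\tau_1$, the last three displays combine to give

$$\mathbb E\Psi_\tau(y^+)\le\Psi_{\tau+1}(y)-\frac\eta2\tau^{-\beta}\|Ay\|^2+\frac CT\tau^{-\beta}\|y\|^2 .$$

Apply this to $y_t$ with $\tau=\tau_1+T-t$, and sum over $0\le t\le T$:

$$\sum_{t=0}^T(\tau_1+T-t)^{-\beta}\,\mathbb E\|Ay_t\|^2\le CT^{-\beta}.$$

For $t\ge T-\sqrt T$ the weight is at least $cT^{-\beta/2}$. Since $r_t\le d\,\mathbb E\|Ay_t\|^2$, the lemma follows. ∎

*Proof of the upper bound.* For a fixed instance, $r_k$ is a quadratic form in the starting point. Let $\varrho_k\le1$ be its norm. Take $k=\lfloor T/2\rfloor$ and $\ell=\lfloor\sqrt T/16\rfloor$.

For $T-\ell\le t<T$, apply Lemma 1 at time $t-k\ge T/4$, and evaluate this form at $Y$ and $Y'$. The two expectations are $r_t$ and $r_{t+1}$, so

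$$|r_{t+1}-r_t|\le\varrho_k\,\mathbb E\big[\|Y-Y'\|\,\|Y+Y'\|\big]\le4\varrho_k/\sqrt T .$$

Hence $r_T\le r_t+\varrho_k/4$ for all $T-\ell\le t\le T$. Average over these $t$, use Lemma 5, and maximize over $y_0$:

$$\varrho_T\le CT^{-(1+\beta)/2}+\tfrac14\varrho_{\lfloor T/2\rfloor}.$$

Since $T/\lfloor T/2\rfloor\le3$, induction gives $\varrho_T\le C'T^{-(1+\beta)/2}$, with $C'$ depending only on $d$ and $\beta$. As $\beta<b$ was arbitrary, Theorem 1 follows. ∎

## Appendix E. Proof of Theorem 2

Now $A$ may be nonlinear. We replace the frequency decomposition by the variance of the iterate at a random future time.

Let $W^2\ge200d$, and let $N$ be independent of the run, with $\Pr(N=j)=\chi_j^2$. Define

$$\Phi(y)=\operatorname{Var}(y_N\mid y_0=y),\qquad\Phi_t=\mathbb E\Phi(y_t),\qquad\tilde r_t=\sum_j\chi_j^2r_{t+j}.$$

**Lemma 6.** *For every $t\ge0$:*

- *(a)* $\Phi_{t+1}\le(1+800d/W^2)\,\Phi_t-\tilde r_t$;
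- *(b)* $\Phi_{t+1}\le\Phi_t+\tilde r_t$;
- *(c)* $\Phi_t\le W\sum_{j=0}^{W-1}r_{t+j}$.

*Proof.* Consider a run started at an arbitrary $y$. Put $\Phi^+=\operatorname{Var}(y_{N+1})$ and $a=\mathbb EAy_N$. The Markov property and the law of total variance give $\mathbb E\Phi(y_1)\le\Phi^+$.

By (2), $\Phi^+=\operatorname{Var}(My_N)+\mathbb E\nu(y_N)$. Applying (3) to two independent copies of $y_N$, we obtain

$$\Phi^+\le\Phi(y)-\mathbb E\|Ay_N\|_D^2+\|a\|_{2D-I}^2.\tag{14}$$

Jensen's inequality bounds the last term by $2\,\mathbb E\|Ay_N\|_D^2$. Averaging over $y=y_t$ gives (b).

Next,

$$a=\mathbb Ey_N-\mathbb Ey_{N+1}=\sum_j(\chi_j-\chi_{j-1})(\chi_j+\chi_{j-1})(\mathbb Ey_j-\mathbb Ey_N).$$

By Cauchy–Schwarz, (5) and (14),

$$\|a\|\le\frac5W\Big(\sqrt{\Phi(y)}+\sqrt{\Phi^++\|a\|^2}\Big)\le\frac5W\Big(2\sqrt{\Phi(y)}+\sqrt{2d}\,\|a\|\Big).$$

Thus $\|a\|\le20\sqrt{\Phi(y)}/W$, and (14) gives (a).

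Finally, (c) follows from $\Phi_t\le\mathbb E\|y_{t+N}-y_t\|^2$ and $N\le W$. ∎

**Nested windows.** Let $X(\ell)=\sum_{|t-T|\le\ell}r_t$. Choose $C_1\ge15$ with $e^{3200/C_1^2}\le1+\varepsilon$. For an integer $\ell\ge4C_1^2d$, take $W=\lceil C_1\sqrt{d\ell}\rceil\le\ell$. Put $\ell'=C_\varepsilon d\ell$, where $C_\varepsilon$ is an integer, depending only on $\varepsilon$, such that $W^2\le\varepsilon(\ell'-2\ell)$. Suppose that $\ell'\le T$.

Let $\Sigma=\sum_{t=T-2\ell}^{T+\ell}\tilde r_t$, so that $\Sigma\ge X(\ell)$. Iterating (a) gives $\Sigma\le(1+\varepsilon)\Phi_{T-2\ell}$.

By averaging (c), some $s\in[T-\ell',T-2\ell]$ has $\Phi_s\le\varepsilon X(\ell')$. By (b),

$$\Phi_{T-2\ell}\le\Phi_s+\sum_{t=s}^{T-2\ell-1}\tilde r_t\le(1+\varepsilon)X(\ell')-\Sigma .$$

Combining these bounds gives

$$X(\ell)\le\tfrac12(1+\varepsilon)^2\,X(C_\varepsilon d\ell).$$

Since $X\le1$, iteration yields $X(\ell)\le2(\ell/T)^\beta$ for $4C_1^2d\le\ell\le T$, with $\beta$ as in the theorem.

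**The last iterate.** Now take $\ell=\lceil T^{(1-\beta)/(2-\beta)}\rceil$ and $W=\lceil\sqrt\ell\rceil$, with $T$ large. Using (c) at the best $s\in[T-\ell,T]$, and then (b), gives $\Phi_T\le5X(\ell)$.

By (4), both $y\mapsto\sqrt{\Phi(y)}$ and $y\mapsto\|Ay\|_D$ are $1$-Lipschitz. Lemma 1 therefore gives

$$\Phi_T-\Phi_{T+1}\le2\sqrt{\Phi_T/T},\qquad\sqrt{r_T}\le\sqrt{r_{T+j}}+j/\sqrt T .$$

Together with (a), these imply

$$r_T\le2\tilde r_T+\frac{2W^2}T\le C\Big(\sqrt{\frac{X(\ell)}T}+\frac{X(\ell)}\ell+\frac\ell T\Big)\le C'T^{-1/(2-\beta)}.\qquad∎$$

## Appendix F. Proof of Theorem 3

**Upper bound.** We follow the Lyapunov argument of Pedregosa et al. (2019), but keep the term contributed by $h$. We drop the index $t$ and condition on the past. Put

$$\tilde y=y-y^\star,\quad\tilde z=z-x^\star,\quad\tilde x=x-x^\star,\quad\tilde\alpha_i=\alpha_i-\nabla\psi_i(x^\star),$$

$$\tilde v=v-P_iD\nabla f(x^\star),\qquad\tilde u=\nabla h(z)-\nabla h(x^\star),$$

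$$\Gamma_f=\langle\tilde z,\nabla f(z)-\nabla f(x^\star)\rangle,\qquad\Gamma_h=\langle\tilde z,\tilde u\rangle,\qquad a=\tfrac1n\textstyle\sum_i\|\tilde\alpha_i\|^2 .$$

Then $\tilde y=\tilde z+\gamma D\tilde u$. Blockwise firm nonexpansiveness of the proximal operator of $g$ gives

$$\langle P_i\tilde x,\ 2\tilde z-\tilde y-\gamma\tilde v-\tilde x\rangle\ge0 .$$

With $s=P_i(z-x)$, it follows that

$$\langle s,\tilde y\rangle\ge\|s\|^2+\gamma\langle P_i\tilde z,D\tilde u\rangle+\gamma\langle\tilde z-s,\tilde v\rangle .$$

Since $\tilde y^+=\tilde y-s$ and $2\gamma\langle s,\tilde v\rangle\le\|s\|^2+\gamma^2\|\tilde v\|^2$,

$$\mathbb E\|\tilde y^+\|^2\le\|\tilde y\|^2-2\gamma\Gamma_h-2\gamma\Gamma_f+\gamma^2\mathbb E\|\tilde v\|^2 .$$

The map $\nabla\psi_i+P_iD\nabla\omega$ is the gradient of an $L_f$-smooth convex function, and its average over $i$ is $\nabla f$. Also, $\mathbb E\|\tilde\alpha_i-P_iD\,\mathbb E\tilde\alpha_i\|^2=a-\|\mathbb E\tilde\alpha_i\|_D^2\le a$. Cocoercivity therefore gives

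$$\mathbb E\|\tilde v\|^2\le2L_f\Gamma_f+2a,\qquad\mathbb Ea^+\le\Big(1-\frac qn\Big)a+\frac qnL_f\Gamma_f .$$

Using $\gamma L_f\le\frac13$, we obtain

$$\mathbb EV^+\le V-\big(\tfrac\gamma3\Gamma_f+2\gamma\Gamma_h+\gamma^2a\big).$$

Finally, $\|\tilde z\|^2\le\Gamma_f/\mu$ and $\|\tilde u\|^2\le L_h\Gamma_h$, so

$$V\le\tfrac2\mu\Gamma_f+2\gamma^2d^2L_h\Gamma_h+\tfrac{3n}q\gamma^2a\le\mathcal K\big(\tfrac\gamma3\Gamma_f+2\gamma\Gamma_h+\gamma^2a\big).$$

Hence $\mathbb EV^+\le(1-1/\mathcal K)V$. Nonexpansiveness in the metric $D^{-1}$ gives $\|\tilde z\|^2\le d\|\tilde y\|^2$, which proves the bound.

**Lower bound.** On $\mathbb R^2$, with each coordinate its own block, take

$$\psi_i(x)=c_ix_1+\mathbf 1\{i\le n/d\}\,x_2,\quad\omega(x)=\tfrac\mu2\|x\|^2,\quad g(x)=\imath\{x_2=0\},\quad h(x)=\tfrac{L_h}2x_2^2,$$

where the $c_i$ are nonzero and sum to zero. Then $D=\operatorname{diag}(1,d)$ and $x^\star=0$. Start at $y_0=(1,1)$, with exact memory except for an error of $1$ in the first coordinate of $\alpha_{1,0}$. Each term of $\mathcal K$ then gives a lower bound.

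- In the second coordinate, $z=y/(1+d\gamma L_h)$, and $y$ is replaced by $y-z$ with probability $1/d$. So $\mathbb E[z_t]_2$ decays exactly by the factor $1-1/(d+d^2\gamma L_h)$ per step.
- In the first coordinate, $z=y$ and $v$ is unbiased, so $\mathbb E[z_t]_1=(1-\gamma\mu)^t$.
- With probability $(1-q/n)^t$, the memory error is still present at time $t$. In that event, $[z_{t+1}]_1$ has conditional variance $\gamma^2(n-1)/n^2$.

Apply Jensen's inequality in the first two cases, and use the case that attains the maximum in $\mathcal K$. Since $\mathcal K\ge18$, this gives $\mathbb E\|z_t-x^\star\|^2\ge c\,(1-12/\mathcal K)^t$. ∎
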